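# A finite horizon determines the optimal accuracy of policy refinement for non-degenerate Markov decision processes with connected outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refining a policy from one general Markov decision process to another incurs an output deviation $\epsilon$ and a loss of probability $\gamma$. Approximate simulation relations give upper bounds on this trade-off. We study its optimum over all control strategies, and assume that both models have transition densities bounded above and below, and compact connected output ranges. Up to any given tolerance, the optimal infinite-horizon trade-off is then determined by one explicit finite horizon. The models need not be stable, continuous, or close to each other. For outputs that fill a cube with densities bounded above and below, the least deviation achievable without loss of probability increases by $O(1/N)$ between horizon $N$ and the infinite horizon, and this rate is sharp. For models on boxes with computable, continuous, positive densities, the optimal infinite-horizon trade-off can be computed to any accuracy.

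## 1. Introduction

A controller designed on an abstract stochastic model must eventually be implemented on a concrete one. The quality of this refinement is measured by two numbers: how far the outputs of the two controlled models may differ, and the probability that they differ by more. A designer would like to know the best pair that the two models allow, especially when the controller is to run indefinitely.

Haesaert, Soudjani and Abate [1] introduced $\epsilon,\delta$-approximate simulation relations for general Markov decision processes (gMDP). Such a relation lets every abstract strategy be refined over $N$ steps with output deviation $\epsilon$ and probability loss $1-(1-\delta)^{N+1}$. They left the optimal quantification of their relations as a research problem. We address the semantic form of this problem: what is the best guarantee of this kind that *any* method of refinement can give?

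For a finite horizon and sufficiently regular models, the optimum can be approximated by gridding and linear programming. For the infinite horizon, each such computation gives only a lower bound on the loss. There is no evident point at which to stop. Strategies have unbounded memory, the best coupling of two output traces may anticipate the future, and a concrete controller may imitate an abstract one perfectly for a long time before it fails.

We prove that there is such a point, for non-degenerate models with connected outputs (Definitions 2 and 3).

- If a guarantee is not exponentially close to vacuous at one explicit horizon, then its loss stops accumulating, at the price of a prescribed small increase in $\epsilon$ (Theorem 1). Hence a critical deviation separates loss bounded away from one from loss tending to one exponentially fast (Corollary 1).
- For outputs that fill a cube, the optimal lossless deviation converges at rate $1/N$, and no better uniform rate holds (Theorem 2).
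- For effectively given models on boxes, the optimal infinite-horizon trade-off is computable (Theorem 3).

The bound of [1] is tight in the worst case, but closeness of traces does not imply approximate bisimilarity [2]. Optimising over simulation relations, as in [3] for linear models, therefore need not give the optimum studied here. Unbounded-time guarantees have been obtained from stability properties [4] and, for co-safe specifications, from robust dynamic programming [5]; see the survey [6]. These are sufficient conditions. The recent optimality results of [7] concern successively finer abstractions of one system for a given specification.

The closest results on optimal trace distances concern finite models with $\epsilon=0$. Without inputs, the distance can be approximated [8]. With inputs, exact trace refinement is undecidable [9]. Our theorem also resembles the finite determination of Bernoulli processes [10]. That theory, like the perturbation couplings of [11], matches two processes at most times, whereas here they must be matched at all times and for all strategies.

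The proof borrows the conditioning of strategies from [12] (see also [9, Lemma 2.1]) and the idea of artificial regeneration from [13]. Its main step is a way of joining finite-horizon refinements at hidden random times (Section 3.2). Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the example that proves sharpness. The remaining proofs are in the Appendix.

## 2. Optimal policy refinement: problem setup

### 2.1. Preliminaries and notations

State and input spaces are Polish, and the output space $(\mathbb Y,\mathbf d)$ is a complete separable metric space. For a signed measure $\xi$, let $|\xi|$ be its variation measure and $\|\xi\|$ the total mass of $|\xi|$. We write $1_C\xi$ for its restriction to $C$, and $\xi T$ for its image under a kernel $T$. We use four standard facts.

**(F1)** Two non-negative vectors $j,j'$ with equal sums have a coupling supported on a relation $S$ if and only if $j(B)\le j'(S(B))$ for every set $B$ [14]. The coupling of least Euclidean norm is a Borel function of $(j,j')$.

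**(F2)** Conditional laws can be chosen Borel, jointly with a parameter [15, Prop. 7.27]. In particular, couplings that share a marginal can be glued.

**(F3)** If $T(\cdot|x)\ge a\lambda$ for all $x$ and a probability measure $\lambda$, then $\|\xi T\|\le(1-a)\|\xi\|$ for every $\xi$ of total mass zero.

**(F4)** Consider $n$ events adapted to a filtration. Their empirical frequency exceeds the average of their conditional probabilities by more than $\tau$ with probability at most $e^{-2n\tau^2}$. The same bound holds in the other direction (Azuma–Hoeffding inequality [16]).

### 2.2. Models and assumptions

**Definition 1 (gMDP [1]).** A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ has an initial law $\pi$, a Borel kernel $\mathbb T(\cdot|x,u)$, and a Borel output map $h:\mathbb X\to\mathbb Y$.

An *execution* is a process $(x_t,u_t)$ in which $x_{t+1}$ has conditional law $\mathbb T(\cdot|x_t,u_t)$ given $x_0,u_0,\dots,x_t,u_t$. Unless stated otherwise, $x_0\sim\pi$. A *control strategy* may randomise and keep arbitrary memory, as in [1]. By (F2), every execution is generated by Borel kernels $\sigma_t(du_t|x_0,u_0,\dots,x_t)$. Mixtures of executions are executions.

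**Definition 2 (Non-degeneracy).** Fix a probability measure $\lambda$ on $\mathbb X$ and constants $0<a\le1\le b$. A probability measure $\nu$ is *regular* if $a\lambda\le\nu\le b\lambda$. The model is *$(a,b)$-non-degenerate* if every $\mathbb T(\cdot|x,u)$ is regular. The initial law is unrestricted.

**Definition 3 (Connectedness).** Let $\eta>0$ and $\kappa,m\in(0,1]$. The model is *$(\eta,\kappa,m)$-connected* if $\mathbb X$ has a finite Borel partition into cells $C_i$ with $\lambda(C_i)\ge m$, together with a reflexive symmetric relation $\sim$ on the cells, such that:

1. $\mathbf d(h(x),h(x'))\le\eta$ whenever $x\in C_i$, $x'\in C_j$ and $i\sim j$;
2. $\lambda(\partial B)\ge\kappa\min\{\lambda(B),1-\lambda(B)\}$ for every union $B$ of cells, where $\partial B$ is the union of the cells outside $B$ that are related to a cell in $B$.

The model has *connected outputs* if for every $\eta>0$ this holds with some $\kappa$ and $m$.

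**Proposition 1.**

(a) *If the support of $h_*\lambda$ is compact and connected and contains $h(\mathbb X)$, then the model has connected outputs.*

(b) *Let $\mathbb Y=[0,1]^k$ with the maximum norm, and let $h_*\lambda$ have a Lebesgue density between $1/D$ and $D$. Then for every integer $n\ge1$ the model is $\big(2/n,\ 1/(2kD^2n),\ 1/(Dn^k)\big)$-connected.*

**Example 1.** Let $x_{t+1}=\operatorname{sat}(f(x_t,u_t)+w_t)$, where $\operatorname{sat}$ is the projection onto a box, $f$ is bounded and Borel, and $w_t$ is Gaussian white noise of full rank. Let $h$ be continuous, and let $\lambda$ be the law of $\operatorname{sat}(w_0)$. On each of the finitely many faces of the box, the transition density with respect to $\lambda$ is a positive continuous function of the next state and of the value of $f$, both ranging over compact sets. So the model is non-degenerate, and it has connected outputs by Proposition 1(a). The map $f$ may be discontinuous or chaotic.

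### 2.3. Problem statement

Let $\mathbf M_1$ be the abstract model and $\mathbf M_2$ the concrete one. They share only the output space. For $N\in\mathbb N\cup\{\infty\}$, define the *optimal loss*

$$
\gamma_N(\epsilon):=\sup_{\mathbf C_1}\ \inf_{\mathbf C_2}\ \inf_{\mathbb W}\ \mathbb W\big(\mathbf d(y_1(t),y_2(t))>\epsilon\text{ for some }t\le N\big).
$$

Here $\mathbf C_i$ ranges over the strategies for $\mathbf M_i$, and $\mathbb W$ over all couplings of the two output traces. The loss is non-decreasing in $N$ and non-increasing in $\epsilon$.

By Strassen's theorem [14, Thm. 11], $\gamma_N(\epsilon)$ is the infimum of those $\gamma$ for which every $\mathbf C_1$ has a refinement $\mathbf C_2$ satisfying

$$
\mathbb P_{\mathbf C_1\times\mathbf M_1}(A_{-\epsilon})-\gamma\ \le\ \mathbb P_{\mathbf C_2\times\mathbf M_2}(A)\ \le\ \mathbb P_{\mathbf C_1\times\mathbf M_1}(A_\epsilon)+\gamma
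$$

for all Borel sets $A$ of output traces. The sets $A_\epsilon$ and $A_{-\epsilon}$ are the expansion and the contraction of $A$ in the uniform distance. The main result of [1] (Theorem 3 there) thus reads

$$
\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2\quad\Longrightarrow\quad\gamma_N(\epsilon)\le1-(1-\delta)^{N+1}.\tag{1}
$$

Our problem is to determine the function $\gamma_\infty$. We also consider the *optimal lossless deviation* $\epsilon_N:=\inf\{\epsilon:\gamma_N(\epsilon)=0\}$.

## 3. From finite to infinite horizons

### 3.1. Main result

Given $a,b,\kappa,m$, put

$$
\ell:=1+\Big\lceil\frac{1024\,(b/a)^6}{\kappa}\Big\rceil,\qquad \tau:=\frac{(am)^\ell}{4},\qquad g:=\Big\lceil\frac{\ln(1/\tau)}{a}\Big\rceil,\qquad K:=2^{\,2+m^{-\ell}},\qquad c:=\frac{2\tau^2}{g+\ell}.
$$

**Theorem 1 (Finite determination).** *Let $\mathbf M_1$ and $\mathbf M_2$ be $(a,b)$-non-degenerate and $(\eta,\kappa,m)$-connected, with respect to measures $\lambda_1$ and $\lambda_2$. Let $\epsilon\ge0$, and suppose that one of the following holds:*

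- **(A)** *$\gamma_\ell(\epsilon)=0$;*
- **(B)** *$1-\gamma_N(\epsilon)>Ke^{-cN}$ for some finite $N$.*

*Then*

$$\gamma_\infty(\epsilon+4\eta)\le\gamma_\ell(\epsilon).\tag{2}$$

*Consequently, for every $\epsilon\ge0$ and every finite $N$, whether or not (A) or (B) holds,*

$$\gamma_N(\epsilon+4\eta)\ \le\ \gamma_\infty(\epsilon+4\eta)\ \le\ \gamma_N(\epsilon)+Ke^{-cN}.\tag{3}$$

The constants depend on the models only through $a,b,\kappa,m$. No simulation relation is assumed, and $\epsilon$ need not be small.

### 3.2. Controller refinement via hidden restarts

A *window* is the law of an execution with $\ell$ states and $\ell$ inputs. We first show that either hypothesis provides a regular law $\mu$ on $\mathbb X_1$ with the following property. Every abstract window started from $\mu$ is matched, almost surely and within $\epsilon+2\eta$, by a concrete window with a regular initial law.

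These matchings cannot simply be concatenated, because at the end of a window neither model has the initial law that the next window requires. Resetting both states every $\ell$ steps would create a large error at predictable times.

We use two kinds of restart instead. A *free* restart occurs at each step with a small probability $p$, and resets both states. A *forced* restart occurs when a window has been used up, and resets only the abstract state.

The restarts are hidden from the abstract strategy, so their conditional probability stays small after every abstract history. They cannot be hidden on the concrete side, and this is why the concrete state is left alone at a forced restart. That leaves it with the wrong law. We cancel the error exactly by biasing the reset at the more frequent free restarts.

**Algorithm 1 (One block of the auxiliary process).** *Let $s\ge1$ be a restart time, and let $H$ be the abstract history before $s$.*

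1. *Let $P^H$ be the abstract window that starts from $\mu$ and continues the abstract strategy after $H$. Choose a matching concrete window $Q^H$, with initial law $\nu^H$.*
2. *If the restart is forced, draw the concrete state $z_s$ from $\mathbb T_2$ as usual. If it is free, draw $z_s$ from the compensating law $\tilde\nu^H$ defined in (8).*
3. *Run $\mathbf M_2$ under the strategy of $Q^H$ until the next restart.*
4. *Draw the abstract block from the matching, conditionally on the concrete block.*

This process matches small perturbations of the two models forever. Lemma 3 in the Appendix removes each perturbation at a cost of $\eta$ in the outputs. The final strategy is an ordinary causal strategy for $\mathbf M_2$ and never resets its state.

### 3.3. Properties of the optimal trade-off

**Corollary 1 (Critical deviation).** *Let both models be non-degenerate with connected outputs, and let $\epsilon_c:=\inf\{\epsilon\ge0:\gamma_\infty(\epsilon)<1\}$. If $\epsilon>\epsilon_c$, then $\sup_N\gamma_N(\epsilon)<1$. If $\epsilon<\epsilon_c$, then $1-\gamma_N(\epsilon)$ tends to zero at least exponentially fast.*

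So the geometric decay in (1) is unavoidable below $\epsilon_c$ and avoidable above it.

**Theorem 2 (Sharp rate).** *Let both models be $(a,b)$-non-degenerate and satisfy the hypothesis of Proposition 1(b). Then for every $N\ge1$,*

$$\epsilon_N\ \le\ \epsilon_\infty\ \le\ \epsilon_N+\frac{33000\,kD^2(b/a)^6}{N}.$$

*Conversely, for every $N\ge1$ there is such a pair, with $k=D=1$, $a=2/5$ and $b=2$, for which $\epsilon_N=0$ and $\gamma_\infty(\epsilon)=1$ for all $\epsilon<1/(20N)$.*

Call a gMDP *effective* if it has the following form:

- $\mathbb X$ and $\mathbb U$ are compact boxes with rational corners, and $\mathbb Y=\mathbb R^k$ with the maximum norm;
- $h$ and the Lebesgue density of $\mathbb T$ are computable continuous functions, and this density is strictly positive;
- $\pi$ is a rational point mass or has a computable continuous density.

**Theorem 3 (Computability).** *There is an algorithm that, given two effective gMDP and rationals $\epsilon\ge0$ and $\zeta>0$, returns a rational $\hat\gamma$ with*

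$$\gamma_\infty(\epsilon+\zeta)-\zeta\ \le\ \hat\gamma\ \le\ \gamma_\infty(\epsilon)+\zeta.$$

## 4. Case study: perfect imitation that cannot last

We prove the converse part of Theorem 2. Fix $N\ge1$ and put $r:=\frac12+\frac1{20N}$.

The abstract model has no choice of input. Its states, which are also its outputs, are independent and uniform on $[0,1]$. Call an output *low* if it is less than $1/2$, and *high* otherwise.

The concrete model has states $(y,s)\in[0,1]\times\{1,2\}$, output $y$, and inputs $u\in[3/2,5/3]$. Both $\pi_2$ and $\lambda_2$ are uniform. From $(y,s)$ under input $u$, the next state $(y',s')$ is drawn as follows.

- With probability $rs/u$, the output $y'$ is uniform on the low half, and independently $s'\in\{1,2\}$ has mean $u$.
- Otherwise $y'$ is uniform on the high half, and independently $s'$ is uniform.

We have $rs/u\in[3/10,11/15]$. Each of the four combinations of a half and a value of $s'$ therefore has probability in $[1/10,1/2]$. Hence both models are $(2/5,2)$-non-degenerate.

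**Exact refinement up to time $N$.** Let $\bar s_t$ be the conditional mean of $s_t$ given $y_0,\dots,y_t$, and apply the input $u_t:=2r\bar s_t$. Given the past outputs, the next output is low with probability $r\bar s_t/u_t=1/2$. So the outputs are independent and uniform.

We have $\bar s_0=3/2$, and $\bar s_{t+1}$ equals $u_t$ after a low output and $3/2$ after a high one. For $t<N$ it follows that

$$\tfrac32\le u_t\le\tfrac32(2r)^N\le\tfrac32e^{1/10}<\tfrac53 .$$

The inputs are thus admissible, and $\gamma_N(0)=0$.

**Failure over the infinite horizon.** Under every concrete strategy,

$$\mathbb E\big[s_{t+1}1\{y_{t+1}\text{ is low}\}\,\big|\,\text{past}\big]=rs_t.$$

Since $1\le s_t\le2$, the next $n$ outputs are all low with conditional probability at least $r^n/2$.

Let $\epsilon<1/(20N)$, and choose $n$ with $r^n/2>(1/2+\epsilon)^n$. Split time into consecutive blocks of length $n$. By (F4) and the Borel–Cantelli lemma, the concrete blocks that are entirely low almost surely have lower frequency at least $r^n/2$. The abstract blocks lying entirely below $1/2+\epsilon$ almost surely have frequency $(1/2+\epsilon)^n$. Two such traces cannot stay within $\epsilon$ of each other, so $\gamma_\infty(\epsilon)=1$. ∎

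**Remark 1.** Replace both outputs by the indicator of being high. The models remain $(2/5,2)$-non-degenerate and $\gamma_N(0)=0$, but now $\gamma_\infty(\epsilon)=1$ for every $\epsilon<1$. Since $N$ is arbitrary, connectedness cannot be dropped from Theorem 1.

## 5. Conclusions

For non-degenerate gMDP with connected outputs, the optimal infinite-horizon accuracy of policy refinement reduces, up to any tolerance, to a problem on an explicit finite horizon. For effective models this makes it computable.

The result has limits. The horizon under (A) is linear in $1/\kappa$, but the horizon under (B) is exponential in $\ell$, and the algorithm is not intended to be practical. The refined strategies may need unbounded memory. Unsaturated linear Gaussian models and deterministic abstractions, such as those in the case studies of [1], are not covered.

## Appendix A. Proof of Theorem 1

We write $(x_t,u_t)$ for abstract executions and $(z_t,v_t)$ for concrete ones. The abstract cells are $C_i$ and the concrete cells are $C'_j$. Each model has at most $1/m$ cells, and its graph $\sim$ is connected because $\kappa>0$.

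### A.1. Matching windows

The *word* of a window is its sequence of $\ell$ cell indices, and $[P]$ denotes the law of the word under a window $P$. A window is *regular* if its initial law is regular. A regular window gives every word probability at least $(am)^\ell=4\tau$. Regular windows form a convex set.

Let $S_0$ relate $i$ to $j$ if some $x\in C_i$ and $z\in C'_j$ have outputs within $\epsilon$. Let $S$ relate $i$ to $j'$ if $iS_0j$ and $j\sim j'$ for some $j$. If $iSj'$, then all points of $C_i$ and $C'_{j'}$ have outputs within $\epsilon+2\eta$. Both relations act on words coordinatewise.

**Lemma 1.** *Under (A) or (B) there is a regular law $\mu$ on $\mathbb X_1$ with the following property. For every abstract window $P$ started from $\mu$, there is a regular concrete window $Q$ such that*

$$[P](B)\le[Q](S_0(B))+3\tau\quad\text{for all sets }B\text{ of words}.\tag{4}$$

*Proof.* Fix an input $u^\circ\in\mathbb U_1$.

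Under (A), let $\mu$ be the law of $x_1$ when $u_0=u^\circ$. Apply $u^\circ$ once and then the strategy of $P$. Refine this strategy up to time $\ell$ with loss at most $\tau$, and let $Q$ be the law of the concrete execution at times $1,\dots,\ell$. This window is regular and satisfies (4).

Under (B), let $\mu$ be the invariant law of $\mathbb T_1(\cdot|\cdot,u^\circ)$. It exists by (F3) and is regular. Consider the abstract strategy that repeats a period of length $g+\ell$, in which it applies $u^\circ$ for $g$ steps and then the strategy of $P$ for $\ell$ steps. There are $n:=\lfloor(N+1)/(g+\ell)\rfloor$ complete periods up to time $N$, and (B) forces $n\ge1$. In both models, record the word formed by the last $\ell$ states of each period. Let $\hat P$ and $\hat Q$ be the empirical laws of these words.

By (B) and (F2), there is a concrete strategy and a coupling of the executions under which the outputs stay within $\epsilon$ up to time $N$ with probability greater than $Ke^{-cN}$. On this event, $\hat P(B)\le\hat Q(S_0(B))$ for all $B$.

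We now apply (F4) to each execution in its own filtration. Given the earlier periods, each abstract word lies in $B$ with probability at least $[P](B)-(1-a)^g\ge[P](B)-\tau$. Given the earlier periods, the law of each recorded concrete block is almost surely a regular window. Let $\bar Q$ be the average of these $n$ conditional laws. It is a random regular window.

There are at most $2^{m^{-\ell}}$ sets $B$. Hence, outside an event of probability at most $2^{1+m^{-\ell}}e^{-2n\tau^2}\le Ke^{-cN}$, we have

$$[P](B)-2\tau\le\hat P(B)\quad\text{and}\quad\hat Q(S_0(B))\le[\bar Q](S_0(B))+\tau\qquad\text{for all }B.$$

All three inequalities therefore hold together with positive probability. Take $Q:=\bar Q$ at such a sample point. ∎

**Lemma 2.** *To every abstract window $P$ started from $\mu$ one can assign, in a Borel way, a regular concrete window and a coupling of the two windows under which the outputs almost surely stay within $\epsilon+2\eta$.*

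*Proof.* Word laws lie in a finite-dimensional simplex. So there are finitely many windows $P^1,\dots,P^d$ started from $\mu$ such that every $[P]$ differs from some $[P^k]$ by at most $\tau$ on all sets. Take the least such $k$, and let $Q^k$ be given by Lemma 1 for $P^k$.

Let $B$ be non-empty. Since $[P^k](B)\ge4\tau$, inequality (4) shows that $S_0(B)$ is non-empty. The set $S(B)$ is the neighbourhood of $S_0(B)$ in a connected graph on the concrete words. It therefore contains either every word or at least one word outside $S_0(B)$. In the second case,

$$[Q^k](S(B))\ge[Q^k](S_0(B))+4\tau\ge[P^k](B)+\tau\ge[P](B),$$

and in the first case the conclusion is trivial.

By (F1), the two words have a coupling supported on $S$ that is Borel in $[P]$. Draw the words from this coupling, and then draw each execution conditionally on its word. ∎

### A.2. Removing perturbations

An *$\omega$-perturbation* of $\mathbf M$ has the same spaces, initial law and output map as $\mathbf M$. Its kernels $\mathbb T'_t$ may depend on the whole history of states and inputs, and satisfy

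$$\big|\mathbb T'_t(\cdot|x_0,u_0,\dots,x_t,u_t)-\mathbb T(\cdot|x_t,u_t)\big|\le\omega\lambda.$$

**Lemma 3.** *Let $\mathbf M$ be $(a,b)$-non-degenerate and $(\eta,\kappa,m)$-connected, and put $\omega:=a^3\kappa/(64b^2)$. Let $\mathbf M'$ and $\mathbf M''$ be $\omega$-perturbations of $\mathbf M$. Then every execution of $\mathbf M'$ can be coupled with some execution of $\mathbf M''$ so that, almost surely, the outputs stay within $\eta$ at all times.*

*Proof.* Let $(x'_t,u'_t)$ be the given execution, and let $c_t$ be the index of the cell containing $x'_t$. For a value $w$ of $(c_0,\dots,c_{t-1})$ that has positive probability, define:

- $\beta_w$, the law of $x'_t$ given $w$;
- $\sigma_w(\cdot|x)$, the law of $u'_t$ given $w$ and $x'_t=x$;
- $T_w(\cdot|x):=\int\mathbb T(\cdot|x,u)\,\sigma_w(du|x)$.

Then

$$\beta_{wi}=\beta_w(\cdot|C_i)T_w+\xi'_i,\qquad|\xi'_i|\le\omega\lambda.\tag{5}$$

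The strategy for $\mathbf M''$ stores labels $k_0,k_1,\dots$. When $(k_0,\dots,k_{t-1})=w$, it draws $u_t$ from $\sigma_w(\cdot|x_t)$. It chooses $k_t$ only after observing $x_{t+1}$, and chooses it among the cells related to the cell of $x_t$.

Put $\bar\omega:=4b\omega/a=a^2\kappa/(16b)$. We arrange by induction that the labels have the same law as the indices $c_t$, and that the law of $x_t$ given the labels $w$ is

$$\alpha_w=\beta_w+e_w,\qquad\|e_w\|\le2\omega/a,\qquad|e_w|\le\bar\omega\lambda.\tag{6}$$

Fix $w$ and omit it as a subscript. Given $w$, the measure $J_i:=\mathbb P(x_t\in C_i,\ x_{t+1}\in\cdot\,)$ has the form

$$J_i=(1_{C_i}\alpha)T+\alpha(C_i)\xi_i,$$

where $\xi_i$ has total mass zero and $|\xi_i|\le\omega\lambda$.

At $t=0$ we have $e=0$. Let $k_0$ be the true cell of $x_0$. The next error is then $\xi_i-\xi'_i$, which satisfies (6).

Now let $t\ge1$. By (5) and (6), both $\alpha$ and $\beta$ lie between $(a/2)\lambda$ and $2b\lambda$. Define

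$$f:=eT+\sum_i\alpha(C_i)\xi_i,\qquad J'_i:=(1_{C_i}\beta)T+\beta(C_i)f.$$

Then $J'_i$ has total mass $\beta(C_i)$, and $\sum_iJ'_i=\sum_iJ_i$. By (F3) and the bound $T\le b\lambda$,

$$\|f\|\le2\omega/a-\omega,\qquad|f|\le(2b\omega/a+\omega)\lambda\le(\bar\omega-\omega)\lambda.$$

Since $J_i-J'_i=(1_{C_i}e)T+\alpha(C_i)\xi_i-\beta(C_i)f$, we obtain

$$|J_i-J'_i|\le(b\bar\omega+2b\omega+2b\bar\omega)\,\lambda(C_i)\,\lambda\le\frac{a^2\kappa}4\lambda(C_i)\,\lambda.$$

We also have

$$J_i\ge(a-\omega)\,\alpha(C_i)\,\lambda\ge\frac{a^2}4\lambda(C_i)\,\lambda.$$

Let $j_i$ and $j'_i$ be the $\lambda$-densities of $J_i$ and $J'_i$ at a point $x^+$. For almost every $x^+$, these form non-negative vectors with equal sums. For any set $B$ of cells,

$$j'(B)-j(B)=j(B^c)-j'(B^c)\le\frac{a^2\kappa}4\min\{\lambda(B),\lambda(B^c)\}\le\frac{a^2}4\lambda(\partial B)\le j(\partial B).$$

By (F1), there is a coupling $G_{ik}(x^+)$ of $j$ and $j'$ that is supported on $\sim$ and Borel in $x^+$. When $x_t\in C_i$, choose $k_t=k$ with probability $G_{ik}(x_{t+1})/j_i(x_{t+1})$.

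Given $w$, we now have $\mathbb P(k_t=k,\ x_{t+1}\in\cdot\,)=J'_k$. So the label $k$ has the required probability $\beta(C_k)$. By (5), the new error is $e_{wk}=f-\xi'_k$, which satisfies (6). This completes the induction.

Finally, glue the two executions so that $k_t=c_t$ for all $t$. Then $x_t$ and $x'_t$ always lie in related cells. ∎

### A.3. The hidden clock

Put $\rho:=a/(2b)\le1/2$ and $p:=\kappa\rho^3/16$. Then $2bp=\omega$, and $\ell-1\ge1/(p\rho^3)$. Bernoulli's inequality gives

$$(1+p\rho)^{\ell-1}\ge\rho^{-2}.$$

The *clock* is a Markov chain of ages $A_t\in\{0,\dots,\ell-1\}$. Its initial law is proportional to $(1-p)^j$. At time $t+1$, an independent coin with success probability $p$ is tossed.

- If the coin succeeds, there is a free restart and $A_{t+1}=0$.
- If it fails and $A_t=\ell-1$, there is a forced restart and $A_{t+1}=0$.
- Otherwise $A_{t+1}=A_t+1$.

The *restarted model* $\mathbf M_1^\circ$ starts from $\pi_1$. It draws $x_{t+1}$ from $\mu$ if $t+1$ is a restart, and from $\mathbb T_1(\cdot|x_t,u_t)$ otherwise. Its strategies do not observe the clock.

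Let $q_t$ be the law of $A_t$ given the states and inputs up to time $t$. Given the same information, the probability of a restart at time $t+1$ is

$$\theta_t:=p+(1-p)\,q_t(\ell-1).$$

**Lemma 4.** *After every history, $q_t(\ell-1)\le p\rho$. Consequently $\mathbf M_1^\circ$ is an $\omega$-perturbation of $\mathbf M_1$. Given the history and that a restart occurs next, this restart is forced with probability at most $\rho$.*

*Proof.* We show by induction that

$$q_t(j)\le\frac p\rho\,(1+p\rho)^{-j}\qquad(0\le j<\ell).\tag{7}$$

For $j=\ell-1$, this gives $q_t(\ell-1)\le p\rho$.

We have $(1-p)^\ell\le(1+p\rho)^{-\ell}\le1/4$. Hence $q_0(j)\le2p(1-p)^j$, and (7) holds at $t=0$.

Assume (7) at time $t$, so that $\theta_t\le p(1+\rho)\le2p$. Choose Borel versions, with values in $[a,b]$, of the densities of $\mu$ and $\mathbb T_1(\cdot|x_t,u_t)$. Let $L\in[2\rho,1/(2\rho)]$ be the ratio of the first to the second at $x_{t+1}$. Bayes' rule gives

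$$q_{t+1}(0)=\frac{\theta_tL}Z,\qquad q_{t+1}(j+1)=\frac{(1-p)\,q_t(j)}Z\quad(j<\ell-1),\qquad Z:=1-\theta_t+\theta_tL.$$

This recursion does not depend on the strategy.

Since $Z\ge\min\{1,L\}$, we get $q_{t+1}(0)\le\theta_t\max\{1,L\}\le p/\rho$. Moreover,

$$Z\ge1-p(1+\rho)(1-2\rho)\ge1-p+p\rho\ge(1-p)(1+p\rho),$$

so $q_{t+1}(j+1)\le q_t(j)/(1+p\rho)$. This proves (7).

Given the history, the next state has law $(1-\theta_t)\mathbb T_1+\theta_t\mu$. This differs from $\mathbb T_1$ by at most $2pb\lambda_1=\omega\lambda_1$. The conditional probability that a restart is forced is $(1-p)q_t(\ell-1)/\theta_t\le\rho$. ∎

### A.4. Joining the windows

Fix a strategy $\mathbf C_1$ and a number $\gamma>\gamma_\ell(\epsilon)$. By Lemmas 3 and 4, there is a strategy $\sigma$ for $\mathbf M_1^\circ$ whose output can be coupled with that of $\mathbf C_1\times\mathbf M_1$ within $\eta$ at all times. We represent $\sigma$ by Borel kernels on histories of states and inputs.

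**Windows.** For $s\ge1$ and a history $H=(x_0,u_0,\dots,x_{s-1},u_{s-1})$, let $P^H$ be the window of $\mathbf M_1$ that starts from $\mu$ and uses the continuation of $\sigma$ after $H$. Lemma 2 provides a concrete window $Q^H$ with regular initial law $\nu^H$, and a coupling $\mathbb W^H$, both Borel in $H$.

For the empty history, let $P^\varnothing$ start from $\pi_1$ and use $\sigma$. By the definition of $\gamma_\ell(\epsilon)$, there is a window $Q^\varnothing$ started from $\nu^\varnothing:=\pi_2$, and a coupling $\mathbb W^\varnothing$ under which the outputs stay within $\epsilon$ with probability at least $1-\gamma$.

A subscript $n\le\ell$ will denote the restriction of these laws to the first $n$ steps.

**Construction.** Run a copy of the clock, and count time $0$ as a restart. Consecutive restarts are at most $\ell$ steps apart. We generate both sequences block by block, following Algorithm 1. Suppose that $s$ is a restart and that the abstract history $H$ before $s$ has been generated.

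1. Draw $z_s$ from $\pi_2$ if $s=0$, from $\mathbb T_2(\cdot|z_{s-1},v_{s-1})$ if the restart is forced, and from $\tilde\nu^H$ if it is free.
2. Run $\mathbf M_2$ under the strategy of $Q^H$ until the next restart, at time $s+n$ say. This gives the concrete block at times $s,\dots,s+n-1$.
3. Draw the abstract block at these times from its conditional law under $\mathbb W^H_n$, given the concrete block.

We define $\tilde\nu^H$ by induction on $s$, and prove the following two statements at the same time.

- **(I)** On each of the events "$s$ is a free restart" and "$s$ is a forced restart", the sub-probability law of $H$ is the same as in $\mathbf M_1^\circ$ under $\sigma$.
- **(II)** Given $H$ and that $s$ is a restart, $z_s$ has law $\nu^H$.

Statement (II) holds at $s=0$.

Suppose that (II) holds at $s$. Given that $s$ is a restart, the length $n$ of the block and the type of the next restart are independent of $(H,z_s)$. So, given $H$, the length and the type, the concrete block has law $Q^H_n$. The pair of blocks then has law $\mathbb W^H_n$, and the abstract block has law $P^H_n$. In $\mathbf M_1^\circ$, the abstract block has this same conditional law. Summing over the time of the preceding restart, we conclude that (I) and (II) at all times before $s$ imply (I) at $s$.

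Now assume (I) at $s\ge1$. Let $\varphi^H$ be the probability that the restart is forced, given $H$ and that $s$ is a restart. By (I) and Lemma 4, $\varphi^H\le\rho$. Let $\chi^H$ be the law of $z_s$ given $H$ and a forced restart at $s$. It is determined by the part of the process already constructed, and it is regular because it is a mixture of the laws $\mathbb T_2(\cdot|z,v)$. Define

$$\tilde\nu^H:=\frac{\nu^H-\varphi^H\chi^H}{1-\varphi^H}.\tag{8}$$

We have $\varphi^H\chi^H\le\rho b\lambda_2=(a/2)\lambda_2\le\nu^H$ and $\varphi^H\le1/2$. So $\tilde\nu^H$ is a probability measure with $\tilde\nu^H\le2b\lambda_2$. Statement (II) holds at $s$ by construction, and the induction is complete.

**Conclusion.** The constructed process has three properties.

First, the abstract sequence has the law of $\mathbf M_1^\circ$ under $\sigma$. To see this for the history up to time $t$, decompose according to the last restart $s\le t$ and the length of its block, and use (I) together with the conditional law $P^H_n$ found above.

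Second, the concrete sequence is an execution of an $\omega$-perturbation of $\mathbf M_2$. The coin at time $t+1$ is independent of the concrete history up to time $t$. If it fails, then $z_{t+1}$ is drawn from $\mathbb T_2(\cdot|z_t,v_t)$, whether or not a restart is forced. If it succeeds, then $z_{t+1}$ is drawn from a mixture of the laws (8). The conditional law of $z_{t+1}$ therefore differs from $\mathbb T_2(\cdot|z_t,v_t)$ by at most $2bp\lambda_2=\omega\lambda_2$.

Third, the two outputs are almost surely within $\epsilon+2\eta$ on every block after the first. On the first block they are within $\epsilon$ with probability at least $1-\gamma$.

By Lemma 3, there is a strategy $\mathbf C_2$ for the unperturbed model $\mathbf M_2$ whose output can be coupled with that of the concrete sequence within $\eta$ at all times. Glue the three couplings. The outputs of $\mathbf C_1\times\mathbf M_1$ and $\mathbf C_2\times\mathbf M_2$ then stay within $\epsilon+4\eta$ forever with probability at least $1-\gamma$. This proves (2).

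For (3), the first inequality is monotonicity in the horizon. If $1-\gamma_N(\epsilon)\le Ke^{-cN}$, the second is trivial. Otherwise (B) holds, and $Ke^{-cN}<1$ forces $N\ge\ell$. So (2) applies and $\gamma_\ell(\epsilon)\le\gamma_N(\epsilon)$. ∎

## Appendix B. Proofs of the remaining statements

**Proof of Proposition 1.** (a) Take a maximal $\eta/4$-separated subset of the support. It is finite by compactness. Assign each point of the support to a nearest centre, breaking ties by index, and pull this partition back by $h$. Each cell contains the preimage of an open ball about its centre, so it has positive mass. Let $m$ be the least of these masses.

Relate two cells if their centres are within $\eta/2$. Condition 1 of Definition 3 then holds. The closed $\eta/4$-balls about the centres cover a connected set, so the graph is connected. Hence condition 2 holds with $\kappa=m$.

(b) Use the preimages of the $n^k$ cubes of side $1/n$, and relate cubes that are equal or share a face. Join every ordered pair of cubes by the path that corrects the coordinates one after another. Each cube lies on at most $kn^{k+1}$ of these paths, and every path from $B$ to $B^c$ meets $\partial B$. Counting cubes gives

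$$kn^{k+1}\,\#\partial B\ \ge\ \#B\cdot\#B^c\ \ge\ \tfrac12n^k\min\{\#B,\#B^c\}.$$

Passing from counting measure to $\lambda$ costs a factor $D^2$. ∎

**Proof of Corollary 1.** If $\epsilon>\epsilon_c$, then $\gamma_N(\epsilon)\le\gamma_\infty(\epsilon)<1$. If $\epsilon<\epsilon_c$, choose $\eta$ with $\epsilon+4\eta<\epsilon_c$. Then $\gamma_\infty(\epsilon+4\eta)=1$, and (3) gives $1-\gamma_N(\epsilon)\le Ke^{-cN}$. ∎

**Proof of the upper bound in Theorem 2.** Put $C_0:=2052\,kD^2(b/a)^6$. For the partition of Proposition 1(b) we have $\ell\le C_0n$. If $N<C_0$, the claim follows from $\epsilon_\infty\le1$.

Otherwise take $n:=\lfloor N/C_0\rfloor\ge N/(2C_0)$, so that $\ell\le N$. For every $\epsilon>\epsilon_N$, hypothesis (A) holds, and Theorem 1 gives $\gamma_\infty(\epsilon+8/n)=0$. Hence $\epsilon_\infty\le\epsilon_N+16C_0/N$. ∎

**Proof of Theorem 3.** Put $\eta:=\zeta/8$, and let $\lambda_i$ be normalised Lebesgue measure on $\mathbb X_i$. Computable continuous functions on a box have computable extrema and moduli of continuity. So we can find rational constants $a,b$, and grids of congruent boxes whose neighbouring cells have outputs within $\eta$. These grids are connected graphs, so Definition 3 holds with $\kappa=m$. Compute $N$ with $Ke^{-cN}\le\zeta/2$.

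Next, grid the states and inputs more finely. Round the outputs and the cell probabilities to rationals, obtaining finite models $\hat{\mathbf M}_i$. By uniform continuity, we can arrange that outputs change by at most $\eta$, and that the laws of the initial cell and of each next cell change by at most $\delta:=\eta/(N+1)$ on every set.

Membership of a state in a cell is then an $\eta,\delta$-simulation in both directions between $\mathbf M_i$ and $\hat{\mathbf M}_i$. The interfaces are inclusion and rounding of inputs, and the liftings come from maximal couplings of the cells. Let $\hat\gamma$ be the optimal loss from $\hat{\mathbf M}_1$ to $\hat{\mathbf M}_2$ at horizon $N$ and deviation $\epsilon+2\eta$. By (1) and gluing,

$$\gamma_N(\epsilon+4\eta)-2\eta\ \le\ \hat\gamma\ \le\ \gamma_N(\epsilon)+2\eta.$$

The number $\hat\gamma$ can be computed exactly. Over a finite horizon, the trace laws of a finite model form the convex hull of the laws of its finitely many deterministic history-dependent strategies. For a fixed abstract law, minimising over the concrete law and the coupling is a linear program, and its value is convex in the abstract law. So $\hat\gamma$ is the largest value among finitely many rational linear programs.

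Finally, $\hat\gamma\le\gamma_\infty(\epsilon)+\zeta$ by monotonicity, and (3) gives

$$\gamma_\infty(\epsilon+\zeta)\le\gamma_N(\epsilon+4\eta)+\zeta/2\le\hat\gamma+\zeta.\qquad∎$$
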